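# Ranking on a Fixed Graph: The Limits of the Best Possible Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many pairwise evaluations are needed to rank $N$ objects with i.i.d. uniform qualities to accuracy $\epsilon$, under the Bradley-Terry-Luce or Thurstone model. The compared pairs and the number of evaluations of each pair are fixed in advance. The reliability of the worker who performs each evaluation may be chosen freely and adaptively. For $\epsilon\to0$ with $\epsilon=N^{-o(1)}$, we prove lower bounds that hold for every crowd.

For graphs of maximum degree $D\ge3$ we find an explicit threshold. It is necessary when $D\epsilon=o(\log N)$, and it is attained on random regular graphs when $D=o(\log^2N)$ and $\epsilon D^3\to0$. For fixed $D$ it equals $\frac4\kappa\frac{D-1}{D-2}\frac{N\log N}{\epsilon^2}$ to first order, where $\kappa$ depends only on the model, and identical, rather noisy workers attain it. Among all graphs with $HN$ pairs, where $H$ is a large constant, the threshold is $(1+o_H(1))\frac{8}{\pi\kappa}\frac{\log H}{H}\frac{N\log N}{\epsilon^2}$. It is attained by comparing every object with the same $H$ hubs. Regular graphs are therefore suboptimal by a factor that is unbounded in $H$.

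## 1 Introduction and related work

A crowdsourced ranking system has two resources: the object pairs that it submits, and the workers who evaluate them. This paper asks how far the second resource can make up for the first.

Nordio, Tarable and Leonardi [1] proposed the QUITE algorithm for workers of unequal reliability. It builds on the least-squares (LS) method of [2], and its guarantee is $O(\frac N{\epsilon^2}\log\frac N\delta)$ evaluations on $O(N)$ pairs, with a constant that depends on the crowd. Three features of [1] motivate our question.

1. Its first stage uses a random regular graph.
2. Its simulations improve with the degree of that graph at a fixed budget.
3. Its Section 5.2 observes that, in the Bradley-Terry-Luce (BTL) model, the best worker for a pair at distance $d$ has the finite reliability $2.399/|d|$. Workers are assigned to pairs accordingly.

We carry the third idea to its limit. A worker of any desired reliability is available for every evaluation, and we ask what cost remains.

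Lower bounds of order $\frac N{\epsilon^2}\log\frac N\delta$ are known for a fixed noise level [3]. The estimation error on a given graph has been related to its spectrum [4] and its effective resistances [5], [6], with recent entrywise guarantees in [7]. Sharp error exponents for full ranking on Erdős–Rényi graphs are derived in [8]. Work on graph design favours well-connected graphs [4], [9], and regular graphs minimize the Bayes-risk lower bounds of [10]. None of these results optimizes over the noise level, so none excludes that better workers reduce the cost without limit. To our knowledge, no sharp crowd-independent threshold was known.

Our contributions, in the asymptotic setting of Section 2, are the following.

- We prove a lower bound for all graphs of maximum degree $D=o(\log N/\epsilon)$, $D\ge3$. It holds for all crowds and all adaptive assignments of workers. We match it, including the constant, for $D=o(\log^2N)$ and $\epsilon D^3\to0$.
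- We determine the least cost over all graphs with $HN$ pairs, up to a factor that tends to 1 as the constant $H$ grows. A regular graph with that many pairs costs about $\pi H/(2\log H)$ times more.
- We show that, in the same ranges, two reliability levels assigned in advance attain both limits up to a constant factor.

Several tools are borrowed. The best operating point of a binary response is classical in optimal design [11]. Reducing recovery to many genie-aided local tests is familiar from community detection [12], and bounding an adaptive experiment by its best single step goes back at least to [13]. The electrical view of LS appears in [2], [5], and our one-step resistance estimate is in the spirit of [14]. Graphs with hubs appear in [2, Example 4.2] as a family on which LS is order-optimal.

Section 2 describes the model, and Section 3 states the lower bounds. Section 4 gives the algorithm and its guarantees. Section 5 evaluates the thresholds, and Section 6 concludes. The proofs are in the appendices.

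### 1.1 Mathematical notation

Logarithms are natural. For an edge $e=(i_e,j_e)$ and a function $h$ on the objects, $\Delta_eh=h(i_e)-h(j_e)$. In the proofs, $\xi\in(0,1/10]$ is a constant, chosen small enough in terms of the tolerance $\eta$. Positive constants $c,C$ depend only on the worker model, while $c_\xi,C_\xi$ may also depend on $\xi$.

## 2 System description

The qualities $q_1,\dots,q_N$ are i.i.d. uniform on $[0,1]$, as in the experiments of [1]. Let $d_e=\Delta_eq$. A worker of reliability $\rho\in[0,\infty]$ prefers $i_e$ to $j_e$ with probability $F(\rho d_e)$, with independent noise in each evaluation. Here $F$ is the logistic (BTL) or the standard normal (Thurstone) distribution function.

A *scheme* works in three steps.

1. Independently of the qualities, it chooses a simple graph $\mathcal G$ on the objects and a number $M_e$ of evaluations for each edge. Its *cost* is $T=\sum_eM_e$.
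2. It performs these evaluations one at a time. The next edge and the reliability used on it may depend on all previous answers.
3. It outputs a ranking. It *succeeds* if $i$ precedes $j$ whenever $q_i>q_j+\epsilon$.

A scheme is *blind* if the reliabilities are also fixed in advance. Success probabilities are averaged over the qualities, so our lower bounds also hold for worst-case qualities.

A scheme can simulate any crowd whose reliabilities are independent of the qualities, whether they are known or unknown. The class therefore contains single-stage QUITE and every rule for matching workers to the edges of a fixed graph. It does not contain protocols that change $\mathcal G$ or the $M_e$ after seeing answers, such as two-stage QUITE.

**Standing assumption.** Throughout, $N\to\infty$, $\epsilon\to0$ and $\epsilon=N^{-o(1)}$. The tolerance $\eta\in(0,1)$ is fixed.

Define
$$I(u)=\frac{F'(u)^2}{F(u)(1-F(u))},\qquad \kappa=\max_{u>0}u^2I(u),$$
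and let $u^*$ be a maximizer. Numerically, $(u^*,\kappa)\approx(2.399,0.439)$ for BTL and $(1.575,0.608)$ for Thurstone. One evaluation thus carries Fisher information at most $\kappa/d^2$ about a distance $d$.

The function $I$ is even and decreasing in $|u|$. For BTL this holds because $I=F'$. For Thurstone, $\log I$ is concave, because the normal hazard rate has derivative less than 1.

We also need
$$Z(b)=\int_0^1e^{-b^2/x^2}dx=e^{-b^2}-\sqrt\pi\,b\,\mathrm{erfc}(b),\qquad \phi(b)=-\log Z(b).$$
The function $\phi$ is increasing on $[0,\infty)$, vanishes at 0, and has three further properties.

- **(P1)** $\phi$ is convex, because $Z(b)=\sqrt\pi\int_b^\infty\mathrm{erfc}$ is the tail integral of a log-concave function. Hence $\phi(tb)\le t\phi(b)$ for $t\le1$, and $\phi(tb)\ge t\phi(b)$ for $t\ge1$.
- **(P2)** $a\mapsto\phi(\sqrt a)$ is concave, because Laplace transforms are log-convex.
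- **(P3)** $\phi(b)\sim\sqrt\pi\,b$ as $b\to0$, and $\phi(b)\sim b^2$ as $b\to\infty$.

## 3 Lower bounds for arbitrary crowds

### 3.1 Graphs of given maximum degree

For $D=D(N)\ge3$, set
$$b_D=\phi^{-1}\!\Big(\frac{\log N}{D}\Big),\qquad T_{\rm deg}=\frac4\kappa\,\frac{D-1}{D-2}\,\frac{ND\,b_D^2}{\epsilon^2}.\tag{1}$$

**Proposition 1.** *Suppose that $D\epsilon=o(\log N)$. Every scheme with maximum degree at most $D$ and cost at most $(1-\eta)T_{\rm deg}$ succeeds with probability tending to 0.*

*Proof:* See Appendices A and B.

By (P3), the threshold has two limiting forms:
$$T_{\rm deg}\sim\begin{cases}\dfrac4\kappa\,\dfrac{D-1}{D-2}\,\dfrac{N\log N}{\epsilon^2},& D/\log N\to0,\\[3mm] \dfrac{4}{\pi\kappa}\,\dfrac{N\log^2N}{D\,\epsilon^2},& D/\log N\to\infty.\end{cases}\tag{2}$$
In the first case, some objects lie at one end of $[0,1]$ while all their neighbours lie at the other. In the second case, the product of the number of pairs of a regular graph and the number of evaluations is bounded below. Better workers cannot reduce this product.

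### 3.2 Graphs with a given number of pairs

We now drop the degree constraint. Set
$$T_{\rm hub}=\frac{8}{\pi\kappa}\,\frac{\log H}{H}\,\frac{N\log N}{\epsilon^2}.\tag{3}$$

**Proposition 2.** *There is $H_0(\eta)$ such that the following holds for every fixed integer $H\ge H_0$ and all large $N$. Every scheme with at most $HN$ edges and cost at most $(1-\eta)T_{\rm hub}$ succeeds with probability at most $\eta$.*

*Proof:* See Appendices A and C.

## 4 A ranking algorithm that meets the bounds

### 4.1 The algorithm

The algorithm combines the weighted LS step and the assignment rule of [1]. Its parameters are an integer $m$, a cutoff $s\in(0,1]$ and the constant $\xi$. It assumes that workers of the requested reliabilities are available.

1. Evaluate each edge $\lceil\xi m\rceil$ times at reliability $u^*$. If $\tilde p_e$ is the fraction of answers preferring $i_e$, let $\tilde d_e$ be $F^{-1}(\tilde p_e)/u^*$ clipped to $[-1,1]$.
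2. Put $\ell_e=\max(|\tilde d_e|,s)$ and $\rho_e=u^*/\ell_e$. Evaluate $e$ another $m$ times at reliability $\rho_e$, obtaining the fraction $\hat p_e$. Let $\delta_e$ be $F^{-1}(\hat p_e)/\rho_e$ clipped to $[\tilde d_e-\xi/\rho_e,\ \tilde d_e+\xi/\rho_e]$.
3. With weights $\omega_e=m\kappa/\ell_e^2$, find a minimizer $\hat q$ of $\sum_e\omega_e(\Delta_e\hat q-\delta_e)^2$. Sort the objects by $\hat q$.

For $s=1$, all workers have reliability $u^*$ and all weights are equal. Up to clipping, this is the unweighted LS algorithm of [2].

### 4.2 Theoretical guarantees

**Proposition 3.** *Suppose that $3\le D=o(\log^2N)$, $\epsilon D^3\to0$ and $ND$ is even. On a uniformly random $D$-regular graph, the algorithm with suitable parameters has cost at most $(1+\eta)T_{\rm deg}$ and succeeds with probability tending to 1. If $D=o(\log N)$, one can take $s=1$.*

**Proposition 4.** *There is $H_0(\eta)$ such that the following holds for every fixed integer $H\ge H_0$ and all large $N$. On the complete bipartite graph $K_{H,N-H}$, the algorithm with suitable parameters has cost at most $(1+\eta)T_{\rm hub}$ and succeeds with probability at least $1-\eta$.*

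**Proposition 5.** *Under the assumptions of Propositions 3 and 4, blind schemes with at most two reliability values achieve the same success guarantees on the same graphs, at costs at most $C\,T_{\rm deg}$ and $C\,T_{\rm hub}$ respectively.*

*Proof of Propositions 3–5:* See Appendices D and E.

## 5 Numerical values

The table evaluates (1) for BTL, omitting the factor $\frac{D-1}{D-2}$. The entries are values of the asymptotic formula, not simulation results.

| $D/\log N$ | $\to0$ | 0.16 | 0.41 | 0.96 | 2.65 | 5.46 |
|---|---|---|---|---|---|---|
| $T_{\rm deg}\,\epsilon^2/(N\log N)$ | 9.11 | 5.73 | 3.77 | 2.19 | 0.96 | 0.50 |

The experiments of [1] with $D=20$ and $N\le400$ have $D/\log N>3$. In that range the threshold falls quickly with the degree, in qualitative agreement with the trend reported there. Our result that a crowd of reliability $u^*$ is optimal concerns $D=o(\log N)$, and is not a recommendation at those sizes.

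The Bayesian Cramér-Rao bound of [1, Section 3] does not detect these limits. For identical BTL workers and uniform qualities, it credits each evaluation with the average information $\mathbb E_d[\rho^2I(\rho d)]=2\log\cosh(\rho/2)$, which is unbounded in $\rho$. The success of a ranking is instead decided by the objects with the least informative neighbourhoods.

Finally, a regular graph with $HN$ pairs has $D=2H$. By (2) and (3), its least cost exceeds that of the hub graph by the factor $(1+o_H(1))\,\pi H/(2\log H)$, even when each graph is given its best crowd.

## 6 Conclusion

Once the pairs and their multiplicities are fixed, the benefit of better workers has a ceiling. In the ranges stated above we have found it with its exact constant, both for a given maximum degree and for a given number of pairs. When the crowd can be chosen, assigning workers adaptively saves at most a constant factor. Replacing a regular graph by a hub graph saves an unbounded one.

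We have not proved that (1) is attainable for degrees of order $\log^2N$ or more. The case in which the $M_e$ are chosen adaptively is also left open.

## Appendix A: A general failure criterion

**Lemma 1.** *There is $\tau_\xi>0$ such that, for all real $u$ and all $|\tau|\le\tau_\xi$,*
$$\sum_{\pm}F(\pm u)^{1+\xi}F(\pm(1+\tau)u)^{-\xi}\le\exp\big(\xi(1+2\xi)\kappa\tau^2/2\big).$$

*Proof:* Call the left side $g(\tau)$, and take $u\ge0$ by symmetry. Then $g(0)=1$, $g'(0)=0$ and $g''(0)=\xi(1+\xi)u^2I(u)\le\xi(1+\xi)\kappa$. By Taylor's formula, it suffices to bound $g'''$ uniformly in $u\ge0$ and $|\tau|\le1/4$.

The third derivative of each summand is that summand times a polynomial in the quantities $u^j(\log F)^{(j)}(\pm(1+\tau)u)$, $j=1,2,3$. For the plus sign, the summand and these quantities are bounded. For the minus sign, the quantities grow at most polynomially in $u$. The summand is then at most $F(-u)^{1+\xi}F(-5u/4)^{-\xi}$, which decays at least exponentially in both models. ∎

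Fix $\mathcal G$ and the $M_e$, and put
$$t=(1+2\xi)\epsilon/2,\qquad x_0=\epsilon/\tau_\xi,\qquad \mu=(1+2\xi)^3\kappa\epsilon^2/8 .$$
A *family of probes* consists of a set $\mathcal S$ of objects, an interval $\mathcal X$ of length $\xi\epsilon$, and the following data for each $i\in\mathcal S$.

- A set of objects $B_i\ni i$. These sets are pairwise disjoint, and we condition on all qualities outside their union.
- A function $h_i$ with values in $[0,1]$, supported in $B_i$, with $h_i(i)=1$. No object in its support has a neighbour in another set $B_j$.
- A Borel set $\mathcal A_i$ of quality vectors on $B_i$. Each $z\in\mathcal A_i$ satisfies $z_i\in\mathcal X$ and $z\pm th_i\in[0,1]^{B_i}$. It also satisfies $|d_e(z)|\ge x_0$ whenever $\Delta_eh_i\ne0$.

Define
$$J_i(z)=\sum_{e:\,\Delta_eh_i\neq0}\frac{M_e(\Delta_eh_i)^2}{d_e(z)^2},\qquad a_i=\int_{\mathcal A_i}e^{-\mu J_i(z)}\,dz .$$

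**Lemma 2.** *Every scheme with these $\mathcal G$ and $M_e$ has conditional success probability at most $(N+1)\exp(-c_\xi\sum_{i\in\mathcal S}a_i)$.*

*Proof:* **Reduction to signs.** The sets $\mathcal A_i+th_i$ and $\mathcal A_i-th_i$ are disjoint, since $2t>|\mathcal X|$. Call probe $i$ *open* if the qualities on $B_i$ equal $z+\sigma_ith_i$ for some $z\in\mathcal A_i$ and $\sigma_i=\pm1$. A genie reveals which probes are open, the vector $z$ of each open probe, and all qualities in the other probes. The signs of the open probes are then i.i.d. and uniform.

If $\sigma_i=1$ and $\sigma_j=-1$, then $q_i-q_j\ge2t-\xi\epsilon>\epsilon$. A successful ranking therefore lists all positive centres before all negative ones. By guessing the number of positive signs at random, we recover all signs with probability at least $\mathbb P(\text{success})/(N+1)$.

**One probe.** Consider any adaptive strategy that uses only the edges with $\Delta_eh_i\ne0$, each at most $M_e$ times. We may take it to be deterministic. Let $Q$ and $P_\pm$ be the laws of its answers under $z$ and $z\pm th_i$.

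Passing from $Q$ to $P_\pm$ multiplies $d_e$ by $1+\tau$, where $\tau=\pm t\Delta_eh_i/d_e(z)$ and $|\tau|\le\tau_\xi$. Apply Lemma 1 to each answer, conditionally on the previous ones. A noiseless answer contributes the factor 1. This gives
$$\mathbb E_Q\big[(Q/P_\pm)^\xi\big]\le e^{\xi\mu J_i(z)} .$$
By Markov's inequality, with $Q$-probability at least $1/2$ both ratios $Q/P_\pm$ are at most $4^{1/\xi}e^{\mu J_i(z)}$. Any guess of $\sigma_i$ is therefore wrong with probability at least
$$\tfrac12\sum\min(P_+,P_-)\ \ge\ r_i(z):=4^{-1-1/\xi}e^{-\mu J_i(z)} .$$

**All probes.** Each edge depends on at most one sign. Given any history, the signs are thus independent, and the posterior of $\sigma_i$ depends only on the evaluations of its own edges.

Let $V_i$ be the supremum, over ways of using the remaining evaluations of those edges, of the conditional probability of guessing $\sigma_i$. An evaluation changes at most one $V_i$, and by the definition of $V_i$ it does not increase its conditional mean. Hence $\prod_iV_i$ is a supermartingale. It starts at no more than $\prod_i(1-r_i)$, and at the end it bounds the conditional probability of guessing all signs.

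Averaging over the independent probes, all signs are recovered with probability at most
$$\prod_{i\in\mathcal S}\Big(1-2\int_{\mathcal A_i}r_i(z)\,dz\Big)\le \exp\Big(-c_\xi\sum_{i\in\mathcal S}a_i\Big).\qquad∎$$

## Appendix B: Proof of Proposition 1

The assumptions imply $D=N^{o(1)}$. By passing to subsequences, we may assume that $D\to\infty$ or that $D$ is constant.

In each case we construct a probe for every object $i$, with $B_i$ a ball of fixed radius around $i$ and with a common interval $\mathcal X$, such that
$$a_i\ge N^{-o(1)}e^{-\Phi_i},\qquad \Phi_i\ge0,\qquad \frac1N\sum_i\Phi_i\le(1-\eta/4)\log N.\tag{4}$$
This suffices. By Markov's inequality, at least $\eta N/8$ objects have $\Phi_i\le(1-\eta/8)\log N$. A greedy choice gives $N^{1-o(1)}$ of them with disjoint balls. For this family $\sum_ia_i\ge N^{\eta/8-o(1)}$, and Lemma 2 gives the claim.

**Growing degree.** Let $B_i$ consist of $i$ and its neighbours, and let $h_i$ be the indicator of $i$. Let $\mathcal X=[t,t+\xi\epsilon]\subset[0,2\epsilon]$. Define $\mathcal A_i$ by requiring $z_i\in\mathcal X$ and $z_j-z_i\in[x_0,1-2\epsilon]$ for each neighbour $j$. Then
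$$a_i=\xi\epsilon\prod_{e\ni i}\int_{x_0}^{1-2\epsilon}e^{-\mu M_e/x^2}dx .$$
Substitute $x=x_0+(1-2\epsilon-x_0)y$, and note that $x\ge(1-2\epsilon)y$. Each integral is then at least $(1-2\epsilon-x_0)Z(\sqrt{\mu'M_e})$, where $\mu'=\mu/(1-2\epsilon)^2$. Since $D\epsilon=o(\log N)$, the first inequality in (4) holds with
$$\Phi_i=\sum_{e\ni i}\phi\big(\sqrt{\mu'M_e}\big).$$

The sum $\sum_i\Phi_i$ has at most $ND$ terms, and their multiplicities $M_e$ add up to $2T$. Pad it with zero terms and use (P2), then (P1):
$$\frac1N\sum_i\Phi_i\le D\,\phi\Big(\sqrt{\tfrac{2\mu'T}{ND}}\Big)\le D\,\phi\big(\sqrt{1-\eta/2}\;b_D\big)\le(1-\eta/4)\log N .$$

**Constant degree.** Let $\beta=1/(D-1)$, and fix $r$ with $\beta^r\le\xi$. Let $B_i$ be the ball of radius $r$ around $i$, and put
$$h_i(v)=\frac{\max\big(\beta^{\,\mathrm{dist}(i,v)}-\beta^r,\ 0\big)}{1-\beta^r}.$$
Define $\mathcal A_i$ as follows: $z_i\in\mathcal X=[\xi,\xi+\xi\epsilon]$, the other objects at even distance from $i$ lie in $[\xi,2\xi]$, and those at odd distance lie in $[1-2\xi,1-\xi]$. This set has volume $N^{-o(1)}$.

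An edge with $\Delta_eh_i\ne0$ joins consecutive spheres around $i$, so $|d_e|\ge1-4\xi$. We may therefore take
$$\Phi_i=\mu(1-4\xi)^{-2}\sum_eM_e(\Delta_eh_i)^2 .$$

For an edge $e=(u,v)$, at most $(D-1)^j$ objects are at distance $j$ from $u$ and $j+1$ from $v$. Hence
$$\sum_i(\Delta_eh_i)^2\le\frac{2}{(1-\xi)^2}\sum_{j\ge0}\beta^{-j}\beta^{2j}(1-\beta)^2=\frac{2(1-\beta)}{(1-\xi)^2}.$$
Since $1-\beta=\frac{D-2}{D-1}$, the first line of (2) gives
$$\frac1N\sum_i\Phi_i\le(1+C\xi)\frac{\kappa\epsilon^2(1-\beta)T}{4N}\le(1-\eta/4)\log N .\qquad∎$$

## Appendix C: Proof of Proposition 2

We first show that random reference objects leave a poorly observed position, however the evaluations are divided among them.

**Lemma 3.** *Let $y_1,\dots,y_k$ be i.i.d. uniform on $[0,1]$, and let $m_1,\dots,m_k\ge0$ have sum $n$. Cut $[0,1]$ into $W=\lceil k^{1-\xi}\rceil$ equal windows. With probability tending to 1 as $k\to\infty$, uniformly in the weights, the midpoint $x$ of some window satisfies*
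$$\sum_l\frac{m_l}{(x-y_l)^2}\le(1+C\xi)\frac{\pi nk}{\log k}.$$

*Proof:* Assume $n>0$. Condition on which window contains each point. Let window $v$ contain $k_v$ points of total weight $n_v$, and put $j_v=k_v+\lceil\xi k/W\rceil$.

For large $k$, the average over $v$ of $Wj_v/k+Wn_v/n$ is at most $2+2\xi$. This quantity is therefore at most $2+4\xi$ in at least $\xi W/2$ windows. In those windows,
$$j_vn_v\le(1+2\xi)^2kn/W^2.\tag{5}$$

A point that lies $p\ge1$ windows away from $v$ is at distance at least $(p-\frac12)/W$ from the midpoint of $v$. The resulting upper bounds on the contribution of outside points add up, over all windows, to at most $\pi^2nW^2$. So at least $\xi W/4$ windows satisfy (5) and have outside contribution at most $40nW/\xi=o(nk/\log k)$. Call them *eligible*. Eligibility is determined by the conditioning.

Fix an eligible window, and add points of zero weight until it contains $j=j_v$ points. Their distances to the midpoint, multiplied by $2W$, are i.i.d. uniform variables $U_1,\dots,U_j$ on $[0,1]$. Put
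$$L=(1-3\xi)\log k,\qquad b=\frac{2L}{\sqrt\pi\,j}.$$
Since $j\ge\xi k/W$, we have $b\to0$ uniformly.

Let $Q$ make the $U_l$ i.i.d. with density $e^{-b^2/u^2}/Z(b)$. Direct integration gives
$$\mathbb E_Q[U^{-2}]\sim\frac{\sqrt\pi}{2b}=\frac{\pi j}{4L},\qquad \mathbb E_Q[U^{-4}]=O(b^{-3}).$$
The log-likelihood ratio of $Q$ to the uniform law is $\sum_l(\phi(b)-b^2U_l^{-2})$. Under $Q$ it has mean $(1+o(1))L$, by (P3), and variance $O(jb)=O(L)$.

By the inequalities of Chebyshev and Markov, with $Q$-probability at least $\xi/4$ this ratio is at most $(1+\xi)L$ and, at the same time,
$$\sum_lm_lU_l^{-2}\le(1+2\xi)\frac{\pi jn_v}{4L}.\tag{6}$$
Under the uniform law, (6) thus has probability at least $\frac\xi4e^{-(1+\xi)L}\ge\frac\xi4k^{-1+2\xi}$.

The windows are conditionally independent, so (6) fails in all eligible windows with probability at most $\exp(-\xi^2k^\xi/16)$. Multiplying (6) by $4W^2$, using (5) and adding the outside contribution proves the lemma. ∎

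We now prove the proposition. Put $\bar n=(1-\eta)T_{\rm hub}/N$. Call an object *heavy* if its degree exceeds $\sqrt{\log N}$, and *light* otherwise. There are $o(N)$ heavy objects.

For a light object $i$, let $k_i$ be its number of heavy neighbours. Let $n_i$ and $n_i'$ be its numbers of evaluations against heavy and light neighbours respectively. An edge to a heavy object has at most one light endpoint, so
$$\sum_{i\text{ light}}\Big(\frac{k_i}H+\frac{n_i+\xi n_i'}{\bar n}\Big)\le(2+2\xi)N .$$
Hence at least $\xi N/3$ light objects have summand at most $2+4\xi$. Call them *cheap*. For a cheap object and large $H$, the number $k_i'=k_i+\lceil\xi H\rceil$ satisfies
$$\xi H\le k_i'\le3H,\qquad k_i'n_i\le(1+3\xi)^2H\bar n,\qquad\text{and also}\qquad n_i'\le3\bar n/\xi .$$

Apply Lemma 3 to the heavy neighbours of a cheap object, padded with points of zero weight to $k_i'$ points. All possible midpoints belong to a finite set $\mathcal Y\subset(0,1)$ that depends only on $H$ and $\xi$. For $H\ge H_0$ and large $N$, with probability at least $1-\eta/4$ there is $x\in\mathcal Y$ such that
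$$\sum_{j\sim i,\ j\text{ heavy}}\frac{M_{ij}}{(x-q_j)^2}\le(1+C\xi)\frac{\pi H\bar n}{\log H},\qquad \min_{j\sim i,\ j\text{ heavy}}|x-q_j|\ge\sqrt\epsilon .\tag{7}$$
The second condition costs probability at most $6H|\mathcal Y|\sqrt\epsilon=o(1)$.

By Markov's inequality, with probability at least $1-\eta/2$ over the heavy qualities, at least half of the cheap objects have such a point. Condition on heavy qualities for which this happens. A constant fraction of all objects then satisfy (7) with the same $x$.

For each of them, let $B_i$ consist of $i$ and its light neighbours. Each $B_i$ meets at most $\log N$ others, so we can keep $N^{1-o(1)}$ disjoint ones. Let $h_i$ be the indicator of $i$, and let $\mathcal X=[x,x+\xi\epsilon]$. In $\mathcal A_i$, take $z_i\in\mathcal X$ and place the light neighbours in whichever of $[0,\frac15]$ and $[\frac45,1]$ is farther from $x$.

The volume of $\mathcal A_i$ is at least $\xi\epsilon\,5^{-\sqrt{\log N}}=N^{-o(1)}$. On this set, for $H_0$ large enough,
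$$\mu J_i\le\mu\Big((1+C\xi)\frac{\pi H\bar n}{\log H}+16n_i'\Big)\le(1-\eta/2)\log N .$$
Thus $\sum_ia_i\ge N^{\eta/2-o(1)}$. By Lemma 2, the overall success probability is at most $\eta/2+o(1)$. ∎

## Appendix D: Error of the least-squares estimate

Say that $\mathcal G$ has *gap* $\gamma\in(0,1]$ if, for every function $v$ on the objects,
$$\sum_e(\Delta_ev)^2\ge\gamma\min_a\sum_j\deg(j)(v_j-a)^2 .$$
Let $\nu^0$ be the probability vector proportional to the degrees, and define the centred errors
$$X_i=(\hat q_i-q_i)-\sum_j\nu^0_j(\hat q_j-q_j).$$
The algorithm succeeds if $|X_i|<\epsilon/2$ for all $i$.

The normal equations give $X_i=\sum_ef_e(\delta_e-d_e)$, where $f$ is the electrical unit flow from $i$ to $\nu^0$ with conductances $\omega_e$. Let $R_i=\sum_ef_e^2/\omega_e$ be its energy, and let $w_i=\sum_{e\ni i}\omega_e$.

We allow any $\ell_e\in[\max(|\tilde d_e|,s),1]$ determined by step 1, since Proposition 5 needs this. In all cases $m\kappa\le\omega_e\le m\kappa/s^2$.

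**Lemma 4.** *Suppose that $\mathcal G$ has gap $\gamma\ge1/20$, and that a number $D\ge1$ and the parameters satisfy*
$$\frac{\epsilon D}{s^2}\to0,\qquad \frac{\log N}{ms^2}=o(\epsilon).\tag{8}$$
*Then the event $\mathcal P=\{|\tilde d_e-d_e|\le\xi s/(2u^*)\text{ for all }e\}$ has probability tending to 1. Condition on the qualities and on an outcome of step 1 in $\mathcal P$. For large $N$ and every $\bar R\ge\max\{R_i,\ s^2/(Dm\kappa)\}$,*
$$\mathbb P(|X_i|\ge\epsilon/2)\le2\exp\Big(-(1-C\xi)\frac{\epsilon^2}{8\bar R}\Big).$$

*Proof:* Hoeffding's inequality gives $\mathbb P(\mathcal P^c)\le N^2e^{-c_\xi ms^2}$, which tends to 0 by (8). Now condition as stated.

**One edge.** Put $u=\rho_ed_e$ and $p=F(u)$. Then $|u|\le u^*+\xi/2$. Write $\rho_e\delta_e=\chi(\hat p_e)$, where $\chi$ is $F^{-1}$ clipped to an interval of length $2\xi$. The point $u$ lies inside that interval, at distance at least $\xi/2$ from its ends.

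The function $\chi$ is bounded, and it is smooth within $c\xi$ of $p$. Its first-order Taylor remainder at $p$ is therefore at most $C_\xi(\hat p_e-p)^2$. This gives
$$|\mathbb E\delta_e-d_e|\le C_\xi/m.\tag{9}$$

Moreover, $\chi$ is nondecreasing, with Lipschitz constant at most $(1+C\xi)/F'(u)$. Let $Y_1,\dots,Y_m$ be the answers. The Doob martingale of $\chi(\hat p_e)$ has increments $\alpha_k(Y_k-p)$, with $\alpha_k$ predictable and $0\le\alpha_k\le(1+C\xi)/(mF'(u))$.

We use the bound $\log\mathbb Ee^{y(Y_k-p)}\le p(1-p)y^2e^{|y|}/2$, together with $I(u)\ge(1-C\xi)I(u^*)$ and $\omega_e=m\rho_e^2I(u^*)$. These give
$$\log\mathbb E\,e^{\lambda(\delta_e-\mathbb E\delta_e)}\le(1+C\xi)\frac{\lambda^2}{2\omega_e}\qquad\text{for }|\lambda|\le\xi m.\tag{10}$$

**Total bias.** Let $P$ be the lazy random walk with conductances $\omega_e$. Comparing the weighted and unweighted quadratic forms shows that its spectral gap is at least $\gamma s^2/2$. Its stationary probabilities are at least $s^2/N^2$. The signed measures $\zeta_k=(\mathbf 1_i-\nu^0)P^k$ therefore satisfy
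$$\|\zeta_k\|_1\le2\min\{1,\ (N/s)e^{-\gamma s^2k/2}\}.$$
The flow $f$ has potential $v(j)=\sum_{k\ge0}\zeta_k(j)/(2w_j)$. Since (8) implies $1/s\le N$,
$$\sum_e|f_e|\le\sum_jw_j|v(j)|\le\frac12\sum_k\|\zeta_k\|_1\le\frac{C\log N}{s^2}.$$
By (8) and (9), $\mathbb EX_i=o(\epsilon)$.

**Fluctuation.** An electrical flow is acyclic, so $|f_e|\le1$. Take $\lambda=\epsilon/(2\bar R)$, which is $o(m)$ by (8). By (10) and independence across edges,
$$\log\mathbb E\,e^{\pm\lambda(X_i-\mathbb EX_i)}\le(1+C\xi)\lambda^2\bar R/2 .$$
Chernoff's bound completes the proof. ∎

It remains to bound $R_i$. Let $\nu$ be any probability vector. By the gap assumption, the unweighted electrical flow from $\nu$ to $\nu^0$ has sum of squares at most
$$\frac1\gamma\sum_j\frac{(\nu_j-\nu_j^0)^2}{\deg(j)}\le\frac1\gamma\sum_j\frac{\nu_j^2}{\deg(j)}.$$
Thomson's principle states that the electrical flow has the least energy among flows with the same sources and sinks. So, if some flow from $i$ to $\nu$ has energy $\mathcal E$, the triangle inequality gives
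$$\sqrt{R_i}\le\sqrt{\mathcal E}+\Big(\frac1{\gamma m\kappa}\sum_j\frac{\nu_j^2}{\deg(j)}\Big)^{1/2}.\tag{11}$$
In particular, send $\nu_j=\omega_{ij}/w_i$ directly to each neighbour $j$. Then $\mathcal E=1/w_i$ and $\sum_j\nu_j^2\le m\kappa/(s^2w_i)$. If all neighbours of $i$ have degree at least $D'$, this yields
$$R_i\le\frac1{w_i}\Big(1+\frac1{\sqrt{\gamma s^2D'}}\Big)^2.\tag{12}$$

## Appendix E: Proofs of Propositions 3–5

### E.1 Random regular graphs

We use three known facts about a uniformly random $D$-regular graph.

- For fixed $D\ge3$, its second adjacency eigenvalue is at most $2\sqrt{D-1}+o(1)$ with probability tending to 1 [15].
- For $D=o(\sqrt N)$, that eigenvalue is $O(\sqrt D)$ with probability tending to 1 [16].
- For fixed $D$, the expected number of cycles of each fixed length is bounded [17].

We may thus assume that the graph has gap $1/20$. For fixed $D$ and $r$, we may also assume that all but $\log N$ of the balls of radius $r$ are trees.

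Let $\theta=\log N/D$ and $\beta=1/(D-1)$, and take
$$m=\Big\lceil(1+\eta/2)\frac{8b_D^2}{(1-\beta)\kappa\epsilon^2}\Big\rceil .$$
By passing to subsequences, we may assume that $\theta\to\infty$ or that $\theta$ is bounded. Take $s=1$ in the first case and $s=\xi\min(1,\theta)$ in the second.

Since $D\le\log^2N$, we have $\min(1,\theta)\ge D^{-1/2}$. By (P3), $b_D^2\ge c\,\theta\min(1,\theta)$. Hence
$$\frac{\epsilon D}{s^2}=O(\epsilon D^2),\qquad \frac{\log N}{ms^2}=O(\epsilon^2D^{5/2}),$$
so (8) holds. Also $m\to\infty$, so the cost is at most $(1+\eta)T_{\rm deg}$.

**The case $\theta\to\infty$.** All conductances equal $m\kappa$. Put
$$\bar R=\frac{1+\xi}{(1-\beta)Dm\kappa}.$$
If $D\to\infty$, then (12) gives $R_i\le\bar R$ for all $i$.

If $D$ is constant and the ball of radius $r$ around $i$ is a tree, split a unit flow evenly along that tree to its boundary. Its energy is at most
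$$\sum_{j\ge0}\frac{\beta^j}{Dm\kappa}=\frac1{(1-\beta)Dm\kappa},$$
and its final distribution has $\sum_j\nu_j^2=\beta^{r-1}/D$. For a large fixed $r$, (11) again gives $R_i\le\bar R$.

Since $b_D^2\sim\theta$, Lemma 4 bounds the error probability of each such object by $2N^{-1-\eta/4}$. For the at most $\log N$ remaining objects, (11) with $\nu=\mathbf 1_i$ gives $R_i\le20/(Dm\kappa)$. Each of them has error probability at most $2N^{-c}$. A union bound concludes this case.

**The case of bounded $\theta$.** Here $D\to\infty$, and $s^2D\to\infty$ because $D=o(\log^2N)$. By (12), we can use $\bar R=(1+\xi)/w_i$.

On $\mathcal P$ we have $\ell_e\le(1+\xi)\max(|d_e|,s)$. With $b=\sqrt{1+\eta/4}\;b_D$, Lemma 4 therefore gives
$$\mathbb P(|X_i|\ge\epsilon/2,\ \mathcal P)\le2\,\mathbb E\prod_{j\sim i}\exp\Big(-\frac{b^2}{\max(|q_i-q_j|,s)^2}\Big).$$
Given $q_i$, the distances $|q_i-q_j|$ are independent, and each is stochastically at most a uniform variable on $[0,1]$. Each factor increases with the distance, so its conditional mean is at most
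$$\int_0^1e^{-b^2/\max(y,s)^2}dy\le\frac{1}{1-s}\int_s^1e^{-b^2/y^2}dy\le\frac{Z(b)}{1-s}.$$
By (P1) and $Ds\le\xi\log N$, the error probability is at most $2N^{2\xi-\sqrt{1+\eta/4}}=o(1/N)$. This proves Proposition 3. ∎

### E.2 The hub graph

The graph $K_{H,N-H}$ has gap 1. Take $s=1/H$ and $m=\lceil(1+\eta/2)T_{\rm hub}/(NH)\rceil$. The cost is at most $(1+\eta)T_{\rm hub}$, and (8) holds with $D=H$. Define
$$S(x)=\sum_{j\text{ hub}}\max(|x-q_j|,s)^{-2}.$$
We claim that, with probability tending to 1 as $H\to\infty$,
$$\min_{x\in[0,1]}S(x)\ge(1-C\xi)\frac{\pi H^2}{\log H}.\tag{13}$$

Put $r=\log^2H/H$. Let $k=2$ if $x\in[r,1-r]$, and $k=1$ otherwise. Let $b=k\log H/(2\sqrt\pi H)$. The interval $[0,1]$ extends at least $r$ from $x$ on $k$ sides. Moreover,
$$\int_s^r\big(1-e^{-b^2/y^2}\big)dy\ge\sqrt\pi\,b-\frac{b^2}r-s\ge\sqrt\pi\,b-\frac2H .$$
Hence $\mathbb E\,e^{-b^2S(x)}\le e^4H^{-k^2/2}$, and Chernoff's bound gives
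$$\mathbb P\Big(S(x)\le(1-\xi)\frac{\pi H^2}{\log H}\Big)\le e^4H^{-(1+\xi)k^2/4}.$$

Take a grid of step $\xi/H$. It has $O(H/\xi)$ points with $k=2$ and $O(\log^2H/\xi)$ points with $k=1$, so the union bound tends to 0. Moving $x$ to the nearest grid point changes $S$ by a factor of at most $(1+\xi)^2$. This proves (13).

On (13) and $\mathcal P$, every non-hub object has $w_i\ge(1-C\xi)m\kappa\pi H^2/\log H$. Use (12) with $D'=N-H$. By Lemma 4, its error probability is at most $2N^{-1-\eta/4}$.

For a hub, (11) with $\nu=\mathbf 1_i$ gives $R_i\le1/(m\kappa(N-H))$. We can then use $\bar R=1/(m\kappa H^3)$, which gives a smaller error probability. A union bound proves Proposition 4. ∎

### E.3 Blind schemes

In step 2, evaluate every edge $m$ times at reliability $u^*$ and $m$ times at reliability $u^*/s$. If $|\tilde d_e|\le s$, keep only the second batch and set $\ell_e=s$. Otherwise keep only the first batch and set $\ell_e=1$.

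This scheme is blind, and Appendix D applies to it. On $\mathcal P$ we have $w_i\ge m\kappa K_i/s^2$, where $K_i$ is the number of neighbours of $i$ whose quality is within $s/2$ of $q_i$. For each choice of parameters below, (8) and the resistance bounds are verified as in E.1 and E.2.

**Regular graphs with $\theta\ge1/8$.** Take $s=1$ and $m=\lceil16\theta/((1-\beta)\kappa\epsilon^2)\rceil$. The resistance bounds in the first case of E.1 hold for any $\theta$, and Lemma 4 gives success. The cost is $O(T_{\rm deg})$, because $b_D^2\ge c\theta$.

**Regular graphs with $\theta<1/8$.** Take $s=8\theta$ and $m=\lceil16s^2/(\kappa\epsilon^2)\rceil$. The cost is $O(T_{\rm deg})$, because $b_D^2\ge c\theta^2$. By (12) and Lemma 4, each object has error probability on $\mathcal P$ at most
$$2\,\mathbb Ee^{-K_i}\le2e^{-(1-1/e)Ds/2}\le2N^{-2}.$$

**The hub graph.** Take $s=32\log H/H$. Cut $[0,1]$ into equal intervals of length between $s/4$ and $s/2$. Each contains on average at least $8\log H$ hubs. By Chernoff's bound, it contains fewer than $\log H$ hubs with probability at most $H^{-4}$.

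Thus, with probability $1-O(H^{-3})$, every non-hub object has $K_i\ge\log H$. Take
$$m=\Big\lceil\frac{16s^2\log N}{\kappa\epsilon^2\log H}\Big\rceil .$$
The cost is $O(T_{\rm hub})$. Lemma 4 gives every object an error probability $o(1/N)$, using (12) for non-hub objects and $\bar R=s^2/(Hm\kappa)$ for hubs. This proves Proposition 5. ∎
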